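\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\def\tp{\mathrm{T}}
\def\sgn{\mathrm{sign}}

\begin{document}

\title{A Maximum Norm-Based Approach to Bipartite Consensus and Stability under Recurrent Switching of Signed Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Meng, Meng and Hong on opinion dynamics with cooperative and antagonistic interactions. A Laplacian flow switches, with a positive dwell time, among finitely many signed digraphs. Each of them recurs within a bounded time, and their union is strongly connected. The theorem states that the flow converges exponentially, to bipartite consensus if the digraphs are simultaneously structurally balanced and to zero otherwise. We obtain both cases from one inequality: over a window of fixed length, the maximum norm of the state drops by at least a fixed multiple of the largest disagreement across a signed edge. Subtracting a nearest equilibrium turns this inequality into a contraction. The proof needs no consensus theorem, no connectivity lemma for a lifted digraph, and no separate convergence arguments for the two cases.
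\end{abstract}

\section{Introduction}\label{sec1}

Individuals in a social network may trust some neighbors and oppose others. In the model of Altafini \cite{alt}, each agent moves toward the opinions of those it trusts and toward the negated opinions of those it opposes. On a fixed strongly connected digraph, the outcome is decided by structural balance \cite{ch}: a balanced network settles at two opposite values, and an unbalanced one decays to zero. Meng, Meng and Hong \cite[Theorems 6 and 7]{mmh} established this alternative, with exponential convergence, for switching networks. They assume finitely many digraphs, a positive dwell time, recurrence of every digraph within a bounded time, and a strongly connected union.

In the literature, such results are reached along two routes. The first reduces signed networks to conventional ones. The balanced case is handled by the gauge transformation of \cite{alt}. The unbalanced case is handled by the lifting of Hendrickx \cite{hen}, together with a lemma stating that the lifted digraph on $2n$ nodes is strongly connected (see \cite[Lemma 2]{xcj}, and \cite[Proposition 5]{lcbb} for a complete proof). Both cases then invoke the consensus theorem for switching digraphs \cite{mor,rb}. This route is taken in \cite{xcj,lcbb}, where \cite{lcbb} treats more general switching in discrete time; see also \cite{lcb} for continuous time. It is the shortest route to the theorem that we know of, and \cite{mmh} follows it after a series expansion of the state transition matrix. The second route works with the moduli of the opinions \cite{msjch,pmc,pc}. It proves that the moduli agree in the limit under weaker hypotheses, but it leaves the rate and the role of balance to further arguments.

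In this paper, we prove the theorem of \cite{mmh} directly. We show that the drop of $\|x\|_\infty$ over a window controls the disagreement $|x_i-\varepsilon x_j|$ across every edge of sign $\varepsilon$. Applied to the difference between $x$ and a nearest equilibrium, this estimate contracts the distance to the equilibria, whatever the signs are. Structural balance serves only to tell whether the equilibria form a line or a point. The reduction to two cases, the lemma on the lifted digraph and the consensus theorem are thus all replaced by one estimate. Its proof takes three short steps and uses only elementary linear system theory. The theorem itself is not new, and the ideas that we borrow are identified in Remarks \ref{rem1} and \ref{rem2}.

Section \ref{sec2} collects the definitions and two facts about signed digraphs. Section \ref{sec3} proves the estimate, Section \ref{sec4} deduces the theorem, and Section \ref{sec5} concludes. The appendix, which the proof does not use, recovers the matrix decomposition of \cite{mmh}.

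{\it Notations:} We write $\mathcal{I}_n=\{1,\ldots,n\}$ with $n\geq2$, $1_n$ for the vector of ones, $\mathcal{D}_n$ for the set of diagonal $n\times n$ matrices with diagonal entries $\pm1$, and $\mathrm{int}[a]$ for the integer part of $a$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm (largest absolute row sum) of a matrix. Absolute values of matrices and inequalities between them are entrywise.

\section{Preliminaries of Signed Digraphs}\label{sec2}

\subsection{Switching Topologies}

Let $\mathcal{G}_1,\ldots,\mathcal{G}_M$ be signed digraphs on the node set $\mathcal{I}_n$. Their adjacency matrices $\mathcal{A}_p=[a^{(p)}_{ij}]$ are real with zero diagonal, and $a^{(p)}_{ij}\neq0$ means that $\mathcal{G}_p$ has an edge from $j$ to $i$. For $t\geq t_0$, the digraph $\mathcal{G}(t)$, with adjacency matrix $\mathcal{A}(t)=[a_{ij}(t)]$, equals one of the $\mathcal{G}_p$ on each interval $[t_k,t_{k+1})$, $k\geq0$, where $t_{k+1}-t_k\geq\tau>0$. The hypotheses of \cite{mmh} are the following.

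\begin{assum}\label{ass}
There is $T>0$ such that each $\mathcal{G}_p$ is active at some instant of every interval $[t,t+T]$, $t\geq t_0$. Moreover, the union of $\mathcal{G}_1,\ldots,\mathcal{G}_M$ is strongly connected.
\end{assum}

As in \cite{mmh}, $\mathcal{G}(t)$ is {\it simultaneously structurally balanced (s.s.b.)} if a single $D\in\mathcal{D}_n$ satisfies $D\mathcal{A}(t)D=|\mathcal{A}(t)|$ for all $t\geq t_0$. Otherwise it is {\it simultaneously structurally unbalanced (s.s.ub.)}. We fix the constants
\[
H=T+2\tau,\qquad
\lambda=\max_{p,i}\sum_{j}|a^{(p)}_{ij}|,\qquad
\alpha=\min\{1,a_{\min}\tau\},
\]
where $a_{\min}$ is the smallest nonzero value among the $|a^{(p)}_{ij}|$.

\subsection{Signed Edges and Disagreement}

A {\it signed edge} from $j$ to $i$ is a triple $(j,i,\varepsilon)$ with $\varepsilon\in\{\pm1\}$ such that $\varepsilon a^{(p)}_{ij}>0$ for some $p$. A pair of nodes may carry both signs, so digon sign-symmetry is not assumed. The {\it sign} of a walk along signed edges is the product of their signs, and the empty walk has sign $+1$. For $z\in\mathbb{R}^n$, we define the {\it disagreement} and its kernel by
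\[
F(z)=\max_{(j,i,\varepsilon)}|z_i-\varepsilon z_j|,\qquad
\mathcal{K}=\{z\in\mathbb{R}^n:F(z)=0\},
\]
where the maximum runs over all signed edges. Note that $F$ is a seminorm.

\begin{lem}\label{lem1}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item For every signed edge $(j,i,\varepsilon)$ and every $t\geq t_0$,
\begin{equation}\label{pers}
\int_t^{t+H}\max\{\varepsilon a_{ij}(r),0\}\,dr\geq\alpha .
\end{equation}
\item If $\mathcal{G}(t)$ is s.s.b. with matrix $D$, then $\mathcal{K}=\mathrm{span}\{D1_n\}$. If it is s.s.ub., then $\mathcal{K}=\{0\}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) A digraph containing the signed edge is active at some instant of $[t+\tau,t+\tau+T]$. By the dwell time, it is active on a subinterval of $[t,t+H]$ of length $\tau$.

2) Since every $\mathcal{G}_p$ occurs, $D\mathcal{A}(t)D=|\mathcal{A}(t)|$ holds for all $t$ exactly when $D1_n\in\mathcal{K}$. By strong connectivity, all entries of any $z\in\mathcal{K}$ have the same modulus. Hence every nonzero $z\in\mathcal{K}$ is a multiple of some $D1_n\in\mathcal{K}$. Also $z\mapsto z_1$ is injective on $\mathcal{K}$, so $\dim\mathcal{K}\leq1$.
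\end{IEEEproof}

\section{Dissipation of Disagreement: A Maximum Norm-Based Approach}\label{sec3}

The opinions evolve by the Laplacian flow $\dot{x}=-L(t)x$ with $x(t_0)=x_0$, that is,
\begin{equation}\label{sys}
\dot{x}_i=\sum_{j:\,a_{ij}(t)\neq0}|a_{ij}(t)|\left[\sgn(a_{ij}(t))x_j-x_i\right],\qquad i\in\mathcal{I}_n .
\end{equation}
Its state transition matrix is denoted by $\Phi(t,t_0)$. Every $z\in\mathcal{K}$ is an equilibrium, because each bracket in (\ref{sys}) vanishes at $z$. The next lemma is the estimate on which the paper rests.

\begin{lem}\label{lem2}
Let Assumption \ref{ass} hold, and put $\delta=(\alpha e^{-\lambda H})^n\in(0,1)$. For every solution of (\ref{sys}) and every $s\geq t_0$, we have $\|x(t)\|\leq\|x(s)\|$ for all $t\geq s$, and
\begin{equation}\label{key}
\|x(s+nH)\|\leq\|x(s)\|-\delta F(x(s)).
\end{equation}
\end{lem}

\begin{IEEEproof}
{\it Step 1: Monotone gaps.} Let $m=\|x(s)\|$. For $i\in\mathcal{I}_n$, $\sigma\in\{\pm1\}$ and $t\geq s$, put
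\[
w_i^{\sigma}(t)=e^{\lambda(t-s)}\left[m-\sigma x_i(t)\right].
\]
Substituting (\ref{sys}) gives
\begin{equation}\label{gap}
\dot{w}_i^{\sigma}=\Big(\lambda-\sum_j|a_{ij}|\Big)w_i^{\sigma}
+\sum_{j:\,a_{ij}\neq0}|a_{ij}|\,w_j^{\sigma\,\sgn(a_{ij})}.
\end{equation}
This linear system has nonnegative coefficients and nonnegative data at time $s$, so every term of its Peano--Baker series is nonnegative. Thus all $w_i^{\sigma}$ are nonnegative and, by (\ref{gap}), nondecreasing. Their nonnegativity says that $\|x(t)\|\leq m$.

{\it Step 2: Propagation along walks.} For a signed edge $(j,i,\varepsilon)$, (\ref{gap}) gives $\dot{w}_i^{\sigma}\geq\max\{\varepsilon a_{ij},0\}\,w_j^{\sigma\varepsilon}$. Integrating, and using (\ref{pers}) and the monotonicity of $w_j^{\sigma\varepsilon}$, we obtain
\[
w_i^{\sigma}(t+H)\geq\alpha\,w_j^{\sigma\varepsilon}(t),\qquad t\geq s .
\]
Hence, for any walk from $j$ to $i$ with $\ell\leq n$ edges and sign $\eta$,
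\begin{equation}\label{walk}
w_i^{\sigma}(s+nH)\geq w_i^{\sigma}(s+\ell H)\geq\alpha^{\ell}w_j^{\sigma\eta}(s)\geq\alpha^n\left[m-\sigma\eta x_j(s)\right].
\end{equation}

{\it Step 3: The two ends of an edge.} Choose $i$ and $\sigma$ with $\sigma x_i(s+nH)=\|x(s+nH)\|$, and let $\beta=m-\|x(s+nH)\|$. The left side of (\ref{walk}) is then $e^{\lambda nH}\beta$. So every walk from a node $j$ to $i$ with at most $n$ edges and sign $\eta$ yields
\[
\sigma\eta\,x_j(s)\in\left[m-\beta/\delta,\;m\right].
\]
Now take any signed edge $(j,k,\varepsilon)$. By strong connectivity, there is a path from $k$ to $i$ with at most $n-1$ edges; call its sign $\eta$. Putting the edge in front of this path gives a walk from $j$ to $i$ with at most $n$ edges and sign $\eta\varepsilon$. Therefore $\sigma\eta x_k(s)$ and $\sigma\eta\varepsilon x_j(s)$ both lie in the interval above, and $|x_k(s)-\varepsilon x_j(s)|\leq\beta/\delta$. Maximizing over the signed edges gives (\ref{key}).
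\end{IEEEproof}

\begin{rem}\label{rem1}
The monotonicity of $\|x\|$ is known \cite[Lemma 3]{pmc}. The functions $w_i^{\sigma}$ are shifted and rescaled versions of the lifted variables $\pm x_i$ of \cite{hen}, and the exponential factor is a standard device that also appears in the appendix of \cite{mmh}. Propagating a gap along paths is familiar from consensus theory, and is used for the moduli $|x_i|$ in \cite{msjch}. What shortens the proof is Step 3. It compares the two ends of a single edge, so it never has to find a negative cycle or ask whether the lifted digraph is connected.
\end{rem}

\section{Maximum Norm-Based Convergence Analysis of Opinion Dynamics}\label{sec4}

Let $\rho(z)=\min_{y\in\mathcal{K}}\|z-y\|$ be the distance from $z$ to $\mathcal{K}$. Both $\rho$ and $F$ define norms on the finite-dimensional space $\mathbb{R}^n/\mathcal{K}$. Hence there is $\gamma\in(0,1]$ such that
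\begin{equation}\label{equiv}
F(z)\geq\gamma\rho(z),\qquad z\in\mathbb{R}^n .
\end{equation}
We write $\overline{\Phi}(t,t_0)$ for the state transition matrix of (\ref{sys}) with $\mathcal{A}(t)$ replaced by $|\mathcal{A}(t)|$. We can now prove \cite[Theorem 6]{mmh}.

\begin{thm}\label{thm1}
Let Assumption \ref{ass} hold, and put $\theta=1-\gamma\delta\in(0,1)$. Then $\Phi(t,t_0)$ has a limit $\Phi_\infty$ as $t\to\infty$, and
\begin{equation}\label{rate}
\|\Phi(t,t_0)-\Phi_\infty\|\leq2\,\theta^{\,\mathrm{int}[(t-t_0)/(nH)]},\qquad t\geq t_0 .
\end{equation}
The limit is zero if and only if $\mathcal{G}(t)$ is s.s.ub. If $\mathcal{G}(t)$ is s.s.b. with matrix $D$, then
\[
\Phi_\infty=D1_n\nu^{\tp}D,\qquad\nu\geq0,\qquad\nu^{\tp}1_n=1,
\]
where $\nu=\nu(t_0)$ is determined by $\lim_{t\to\infty}\overline{\Phi}(t,t_0)=1_n\nu^{\tp}$. A limit of this form occurs only in the s.s.b. case.
\end{thm}

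\begin{IEEEproof}
Fix a solution $x$ and a time $s\geq t_0$, and let $z\in\mathcal{K}$ be nearest to $x(s)$. Then $x-z$ also solves (\ref{sys}), with $\|x(s)-z\|=\rho(x(s))$ and $F(x(s)-z)=F(x(s))$. Lemma \ref{lem2} for $x-z$, together with (\ref{equiv}), gives
\begin{align}
\rho(x(s+nH))&\leq\|x(s+nH)-z\|\leq\theta\rho(x(s)),\label{contr}\\
\|x(t)-x(t')\|&\leq\|x(t)-z\|+\|x(t')-z\|\leq2\rho(x(s)),\qquad t,t'\geq s.\label{cauchy}
\end{align}
By (\ref{contr}), $\rho(x(t_0+knH))\leq\theta^k\|x_0\|$ for every integer $k\geq0$. By (\ref{cauchy}), $x(t)$ therefore has a limit $x_\infty$, and $\|x(t)-x_\infty\|\leq2\theta^k\|x_0\|$ for $t\geq t_0+knH$. Moreover $\rho(x_\infty)=0$, so $x_\infty\in\mathcal{K}$. Since $x_0$ is arbitrary, (\ref{rate}) holds and the range of $\Phi_\infty$ lies in $\mathcal{K}$.

It remains to read off the limit from Lemma \ref{lem1}. If $\mathcal{G}(t)$ is s.s.ub., then $\mathcal{K}=\{0\}$ and $\Phi_\infty=0$. If it is s.s.b., then $\mathcal{K}=\mathrm{span}\{D1_n\}$, so $\Phi_\infty=D1_n\nu^{\tp}D$ for some $\nu$. As $D1_n$ is an equilibrium, $\nu^{\tp}1_n=1$. Lemma \ref{lem2} gives $\sum_i|\nu_i|=\|\Phi_\infty\|\leq1$, whence $\nu\geq0$. Also, $D\mathcal{A}(t)D=|\mathcal{A}(t)|$ implies $\overline{\Phi}=D\Phi D$, which tends to $1_n\nu^{\tp}$. Finally, the two cases are exhaustive and $D1_n\nu^{\tp}D\neq0$, which proves both converses.
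\end{IEEEproof}

We call (\ref{sys}) {\it stable} if every solution tends to zero. It achieves {\it bipartite consensus} if there is $D\in\mathcal{D}_n$ such that every solution tends to $cD1_n$ for some scalar $c=c(x_0)$, with $c$ not identically zero. The last requirement, implicit in \cite{mmh}, is what distinguishes the two notions. The following is \cite[Theorem 7]{mmh}.

\begin{thm}\label{thm2}
Let Assumption \ref{ass} hold. Then (\ref{sys}) achieves bipartite consensus if and only if $\mathcal{G}(t)$ is s.s.b., and it is stable if and only if $\mathcal{G}(t)$ is s.s.ub. In both cases the convergence is exponential.
\end{thm}

\begin{IEEEproof}
Apply Theorem \ref{thm1} to $x(t)=\Phi(t,t_0)x_0$. In the s.s.b. case, $c(x_0)=\nu^{\tp}Dx_0$, which equals $1$ at $x_0=D1_n$.
\end{IEEEproof}

\begin{rem}\label{rem2}
Inequality (\ref{key}) is akin to the $\ell$-paracontraction property of Beyn and Elsner \cite{be}. The passage to (\ref{contr}) and (\ref{cauchy}) through a nearest point is the usual argument for linear convergence of Fej\'er monotone sequences \cite{bb}. For the distance to a subspace as a seminorm in consensus problems, see \cite{dsbv}.
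\end{rem}

\begin{rem}\label{rem3}
If an explicit rate is wanted, one may take $\gamma=1/n$, so that $\theta=1-(\alpha e^{-\lambda H})^n/n$. To see this, pick $i$ with $|z_i|=\|z\|$, and let $g_j$ be the sign of a shortest path from $j$ to $i$. Then $|z_j-g_jz_i|\leq(n-1)F(z)$ for all $j$. If $g\in\mathcal{K}$, this gives $\rho(z)\leq(n-1)F(z)$. Otherwise $g_k=-\varepsilon g_j$ for some signed edge $(j,k,\varepsilon)$, and $2\rho(z)\leq2|z_i|=|g_kz_i-\varepsilon g_jz_i|\leq(2n-1)F(z)$.
\end{rem}

\section{Conclusions and Remarks}\label{sec5}

In this paper, the convergence theorem of \cite{mmh} has been derived, under its original hypotheses, from the single inequality (\ref{key}). Polarization and neutralization come from the same contraction toward $\mathcal{K}$, and differ only in the dimension of $\mathcal{K}$. Consensus for conventional networks under Assumption \ref{ass} is the special case $\mathcal{A}(t)\geq0$, so it is proved along the way.

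The dwell time and the finiteness of the family enter only through (\ref{pers}) and the bound $\sum_j|a_{ij}(t)|\leq\lambda$. The same proof thus covers measurable weights that obey this bound, provided that the signed edges that ever occur form a strongly connected digraph and all satisfy (\ref{pers}) for some $H>0$ and $\alpha\in(0,1]$. We have not treated signed edges that fail to recur, nor unions that merely contain a spanning tree. For the latter, the conclusion can fail even with a fixed topology \cite[Example 1]{pmc}.

\appendices

\section{Separation of Cooperations and Antagonisms}\label{app}

For completeness, we recover \cite[Theorems 1--3]{mmh}. The argument is a condensed form of the one given there, and does not need Assumption \ref{ass}. Let $\mathcal{A}^+=\max\{\mathcal{A},0\}$ entrywise, $N=|\mathcal{A}|-\mathcal{A}^+$ and $C=L-N$. Let $U(t,r)$ be the state transition matrix of $\dot{y}=-C(t)y$, and define
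\[
R_0(t)=U(t,t_0),\qquad R_{k+1}(t)=\int_{t_0}^tU(t,r)N(r)R_k(r)\,dr .
\]

\begin{prop}
The matrices $E=\sum_{k\geq0}R_{2k}$ and $O=\sum_{k\geq0}R_{2k+1}$ are nonnegative and substochastic, and
\[
\Phi=E-O,\qquad\overline{\Phi}=E+O,\qquad|\Phi|\leq\overline{\Phi}.
\]
Moreover, $\left[\begin{smallmatrix}E&O\\O&E\end{smallmatrix}\right]$ is the state transition matrix of the Laplacian flow with adjacency matrix $\left[\begin{smallmatrix}\mathcal{A}^+&N\\N&\mathcal{A}^+\end{smallmatrix}\right]$.
\end{prop}

\begin{IEEEproof}
Since $\lambda I-C\geq0$, we have $e^{\lambda(t-r)}U(t,r)\geq0$ for $t\geq r$, so all $R_k\geq0$. For $\mu=\pm1$, the state transition matrix $X$ of $\dot{y}=(-C+\mu N)y$ satisfies
\[
X(t)=R_0(t)+\mu\int_{t_0}^tU(t,r)N(r)X(r)\,dr .
\]
Picard iteration gives $X=\sum_k\mu^kR_k$, with absolute convergence on bounded intervals. The choices $\mu=-1$ and $\mu=1$ give $\Phi=E-O$ and $\overline{\Phi}=E+O$. The bounds follow from $E,O\geq0$ and $\overline{\Phi}1_n=1_n$. Adding and subtracting the differential equations of $\overline{\Phi}$ and $\Phi$ gives $\dot{E}=-CE+NO$ and $\dot{O}=-CO+NE$, with $E(t_0)=I$ and $O(t_0)=0$. This is the last claim.
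\end{IEEEproof}

\end{document}
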